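# The Sample Complexity of Locally Optimal Data-Driven Tracking for Nonlinear Systems with Small Process Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note determines how many experiments are needed to learn a locally optimal tracking policy for a nonlinear discrete-time system. The unknown dynamics have Hölder smoothness $\beta\ge2$, the state is measured exactly, and the process noise has a regular density and a small amplitude $\sigma$. The problem is posed near an arbitrary nominal model with a nondegenerate optimal trajectory. Once the number of experiments exceeds a multiple of $\log^2(1/\sigma)$, an iterative algorithm and a lower bound valid for all methods give the same excess cost, up to a factor independent of the horizon, the noise level and the optimal cost. The rate is the sum of three terms: the linear quadratic rate, a slower term that matters for infeasible references, and a term subject to the curse of dimensionality, which takes over at relative accuracy $\sigma^{2\beta-2}$.**

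***Index Terms*—Data-driven control, nonlinear tracking, dynamic programming, sample complexity, minimax bounds.**

## I. Introduction

Differential dynamic programming [1] and iterative linear quadratic (LQ) control [2] solve nonlinear problems through a sequence of local approximations. Possieri, Incremona, Calafiore and Ferrara [3] proposed to obtain these approximations from perturbed experiments, for references that need not be feasible. They show that, in the noise-free LQ case, the required number of experiments does not depend on the horizon. Their stochastic results concern linear systems, and their nonlinear result gives no rate. This leaves open how many experiments are needed when the plant is both nonlinear and noisy.

For LQ problems, the excess cost after $S$ experiments is of order $1/S$ [4], [5]. The same order is optimal for nonlinear systems that are linear in finitely many known features [6]. Without a parametric form, the closest result is [7], where locally linear models yield an approximately stationary policy from polynomially many experiments. That work allows measurement noise and needs no nearly optimal start, but it excludes process noise and does not identify the optimal rate. Minimax rates for policies derived from a $S^{-1/2}$-accurate estimate of the Q-factors are given in [8].

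Differently from these works, we obtain matching bounds for nonparametric dynamics with process noise. Let $n$ be the state dimension, $N$ the horizon and $J^\star$ the optimal cost. In the local, small-noise setting of Section II-A, and for $S$ above a multiple of $\log^2(1/\sigma)$, the minimax excess cost is of order

$$\mathcal R(S,J^\star)=\frac{N\sigma^2}{S}+J^\star\Big(\frac{\sigma^2}{S}\Big)^{\frac{\beta-1}{\beta}}+J^\star\Big(\frac{\sigma^{n+2}}{S}\Big)^{\frac{2\beta-2}{2\beta+n}}. \tag{1}$$

There is no logarithmic gap. The lower bound holds around every nominal problem that meets the assumptions, and the plant may be open-loop unstable.

The second and third exponents are known in static problems: they are those of Polyak and Tsybakov for noisy minimization [9] and of Stone for estimating a gradient [10]. We also use local polynomial regression and Assouad's method [11], the performance difference identity [12], and the ideas that certainty equivalence loses only quadratically [4] and that sensitivities decay exponentially in time [13]. The contribution is the law (1) for the dynamic problem. It rests on a sensitivity bound in which Jacobian errors are weighted by the costate, and on a lower bound that allows the learned policy to choose which states it visits.

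## II. Q-Factors of Nonlinear Stochastic Tracking Problems

### A. The local tracking problem

Consider the system

$$\xi_0=\xi_0^\circ+w_0,\qquad \xi_{k+1}=f_k(\xi_k,\nu_k)+w_{k+1}, \tag{2}$$

with $\xi_k\in\mathbb R^n$ and $\nu_k\in\mathbb R^m$, and the cost

$$J=\mathbb E\sum_{k=0}^{N-1}\Big(\|\xi_{k+1}-\xi_{k+1}^\diamond\|^2_{W_{k+1}}+\|\nu_k-\nu_k^\diamond\|^2_{R_k}\Big). \tag{3}$$

The weights and references are known, and the references may be infeasible. Let $c_k$ collect the terms of (3) with time index $k$. We write $|\cdot|$ for Euclidean and operator norms, and $D$ for the Jacobian.

Let $f^\circ$ be a nominal model and $(\xi_k^\circ,\nu_k^\circ)$ a stationary trajectory of its noise-free problem. Thus there are costates $\lambda_k$ such that, along this trajectory,

$$\nabla c_N=\lambda_N,\qquad \nabla\mathcal H_k=\mathrm{col}(\lambda_k,0),\qquad \mathcal H_k:=c_k+\lambda_{k+1}^\top f_k^\circ .$$

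Along the same trajectory, let $[A_k\ B_k]=Df_k^\circ$, $P_N=\nabla^2c_N$, and

$$\Theta_k=\begin{bmatrix}\Theta_{k,1}&\Theta_{k,2}\\ \Theta_{k,2}^\top&\Theta_{k,3}\end{bmatrix}=\nabla^2\mathcal H_k+[A_k\ B_k]^\top P_{k+1}[A_k\ B_k],$$

$$K_k=-\Theta_{k,3}^{-1}\Theta_{k,2}^\top,\qquad P_k=\Theta_{k,1}+\Theta_{k,2}K_k .$$

Put $F_k=A_k+B_kK_k$, $\Phi_{k,j}=F_{k-1}\cdots F_j$, $\Phi_{k,k}=I$ and $B_{-1}=I$.

**Assumption 1** (Nondegenerate optimum). There is an integer $L\ge2$ such that, for all indices:

(a) $I/L\preceq W_k,R_k\preceq LI$, $|\lambda_k|\le L$, and the first three derivatives of $f_k^\circ$ are bounded by $L$ within unit distance of $(\xi_k^\circ,\nu_k^\circ)$;

(b) $\Theta_{k,3}\succeq I/L$ and $|P_k|\le L$;

(c) $|\Phi_{k,j}|\le L(1-1/L)^{k-j}$ and $\sum_{j=\max(-1,k-L)}^{k-1}\Phi_{k,j+1}B_jB_j^\top\Phi_{k,j+1}^\top\succeq I/L$;

(d) $|P_{k+1}B_k|\ge1/L$ and $|P_{k+1}F_k|\ge1/L$.

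Items (b) and (c) are uniform versions of second-order sufficiency, closed-loop stability and reachability. Item (d) is used only for the lower bound.

We now change coordinates. Let $X_N=I$ and $X_k=I+F_k^\top X_{k+1}F_k$, so that $I\preceq X_k\preceq L^3I$. Define

$$x_k=X_k^{1/2}(\xi_k-\xi_k^\circ),\qquad u_k=\nu_k-\nu_k^\circ-K_k(\xi_k-\xi_k^\circ),\qquad \eta_k=\mathrm{col}(x_k,u_k).$$

All objects are henceforth expressed in these coordinates and keep their names. The bounds of Assumption 1 persist with other constants, and

$$f_k^\circ(0)=0,\quad Df_k^\circ(0)=[F_k\ B_k],\quad |F_k|\le\gamma,\quad \Theta_k=\mathrm{diag}(P_k,\Theta_{k,3}), \tag{4}$$

where $\gamma=(1-L^{-3})^{1/2}$. Let $\bar\gamma=(1+\gamma)/2$, and fix $b\in(0,1]$, depending only on $L$, such that $b|B_k|\le(1-\gamma)/2$.

Fix $\beta\ge2$, $H>0$ and $0<r\le\delta$, and let $\mathcal T=\{|x|\le r,\ |u|\le br\}$. The true plant is $f=f^\circ+g$, where $g$ is an unknown member of the class $\mathcal G$ defined by

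$$\|g_k\|_{C^\beta(\mathcal T)}\le H,\qquad |g_k|,|Dg_k|\le\delta r,\qquad \mathrm{Lip}(Dg_k)\le\delta. \tag{5}$$

The $C^\beta$ norm bounds the derivatives of order less than $\beta$ and the Hölder constant, of exponent $\beta+1-\lceil\beta\rceil$, of the highest ones.

**Assumption 2** (Noise). The $w_k$ are independent, have zero mean, satisfy $|w_k|\le\sigma$, and have densities $q_k\le L\sigma^{-n}$ such that

$$\int\Big(\sqrt{q_k(w+v)}-\sqrt{q_k(w)}\Big)^2dw\le L|v|^2/\sigma^2\quad\text{for all }v. \tag{6}$$

For $L$ large, this covers every rescaling of a fixed centered density on the unit ball whose square root is smooth on $\mathbb R^n$. Condition (6) is used only for the lower bound.

Both assumptions are in force throughout. The positive constants $c,C,C_0,\dots$ depend only on $(n,m,\beta,L)$. Those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may also depend on $(H,\delta,r)$. We take $\delta\le\delta_0$ and $\sigma\le\sigma_0\le\delta r$, where $\delta_0$ is a small constant of the first kind and $\sigma_0$ one of the second kind. No constant depends on $N$, $S$ or $\sigma$.

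A policy is *admissible* if it is causal, possibly randomized, and satisfies $|u_k|\le br$. It then keeps $\eta_k$ in $\mathcal T$, because $|f_k(\eta)|+\sigma\le\bar\gamma r+C\delta r<r$ on $\mathcal T$. Let $J_g^\star$ be the least cost of an admissible policy, and let $\mathcal E_g(\pi)=J(\pi)-J_g^\star$ be the *excess cost*. The bound on the densities gives

$$J_g^\star\ge cN\sigma^2. \tag{7}$$

An *experiment* is a run of (2) with fresh noise, in which the learner observes the states and chooses the inputs. As in [3], it may also perturb the initial state. After $S$ experiments, the learner returns an admissible policy.

### B. Regularity and sensitivity of the Q-factors

A *model* is a pair $(g,\mu)$, where $g\in\mathcal G$ and the $\mu_k$ are arbitrary probability measures on $\{|w|\le\sigma\}$. Its value functions and Q-factors are given by $V_N=c_N$ and

$$Q_k(\eta)=c_k(\eta)+\int V_{k+1}(f_k(\eta)+w)\,d\mu_{k+1},\qquad V_k(x)=\min_{|u|\le br}Q_k(x,u). \tag{8}$$

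Define the *mean costate* $\Lambda_k(\eta)=\int\nabla V_{k+1}(f_k(\eta)+w)\,d\mu_{k+1}$, so that

$$\nabla Q_k=\nabla c_k+Df_k^\top\Lambda_k. \tag{9}$$

For a map $\varphi$, let $\|\varphi\|_*=\max\{r^{-1}\sup|\varphi|,\ \mathrm{Lip}\,\varphi\}$.

**Lemma 1** (Regularity of the Q-factors). *In every model, the minimizer $\pi_k(x)$ in (8) is unique and interior, and $\nabla V_k(x)=\nabla_xQ_k(x,\pi_k(x))$. Each of the following maps has $\|\cdot\|_*\le C\delta$:*

$$\pi_k,\qquad \nabla V_k-\lambda_k-P_kx,\qquad \nabla Q_k-\mathrm{col}(\lambda_k+P_kx,\Theta_{k,3}u),\qquad \Lambda_k-\lambda_{k+1}-P_{k+1}[F_k\ B_k]\eta .$$

*Proof.* Let $e_k=\nabla V_k-\lambda_k-P_kx$, so that $e_N=0$. Suppose that $\|e_{k+1}\|_*\le\alpha\delta\le1$. Let $\bar e(y)=\int e_{k+1}(y+w)\,d\mu_{k+1}$, and let $\bar w$ be the mean of $\mu_{k+1}$. Then

$$\Lambda_k=\lambda_{k+1}+P_{k+1}(f_k+\bar w)+\bar e\circ f_k .$$

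By (4), (5) and $r\le\delta$, we have $\|f_k+\bar w-[F_k\ B_k]\eta\|_*\le C\delta$. The matrix $Df_k-[F_k\ B_k]$ has $\|\cdot\|_*\le C$, so its product with a map having $\|\cdot\|_*\le C$ has $\|\cdot\|_*\le Cr$. Expanding $\nabla\mathcal H_k$ at the origin, (9) becomes

$$\nabla Q_k=\mathrm{col}(\lambda_k+P_kx,\Theta_{k,3}u)+[F_k\ B_k]^\top\bar e\circ f_k+\omega_k,\qquad\|\omega_k\|_*\le C_0\delta,$$

with $C_0$ independent of $\alpha$. Take $\alpha=2C_0/(1-\gamma)$.

For small $\delta$, the function $Q_k(x,\cdot)$ is strongly convex. The contraction principle gives an interior zero $\pi_k(x)$ of $\nabla_uQ_k$, with $\|\pi_k\|_*\le C\delta$. The envelope theorem gives the formula for $\nabla V_k$. Both $\pi_k$ and $x\mapsto f_k(x,\pi_k(x))$ are $1$-Lipschitz, so $\|e_k\|_*\le\gamma\alpha\delta+2C_0\delta=\alpha\delta$. This closes the induction. □

Call a feedback policy $\bar\pi$ *regular* if it obeys the bound on $\pi_k$ in Lemma 1. For such a policy and $\eta,\eta'\in\mathcal T$,

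$$|f_k(\eta)-f_k(\eta')|\le\bar\gamma|x-x'|+C\big|(u-\bar\pi_k(x))-(u'-\bar\pi_k(x'))\big|. \tag{10}$$

Hence its trajectories satisfy $|x_k|\le C\delta r$, and any two of them satisfy $|x_k-x_k'|\le C_1\sigma$, with $C_1=2/(1-\bar\gamma)$.

Let $\pi$ and $\eta^\star$ be the optimal policy and trajectory of the true plant. Let $\eta$ be the trajectory of an admissible policy $\pi'$ under the same noise. Telescoping gives $\mathcal E_g(\pi')=\sum_k\mathbb E[Q_k(\eta_k)-V_k(x_k)]$. By Lemma 1,

$$c\sum_k\mathbb E|u_k-\pi_k(x_k)|^2\le\mathcal E_g(\pi')\le C\sum_k\mathbb E|u_k-\pi_k(x_k)|^2. \tag{11}$$

We will often use Young's inequality, in the form that convolution with $(\bar\gamma^j)_{j\ge0}$ has norm at most $1/(1-\bar\gamma)$ on square-summable sequences. Combining it with (11) and (10), for $\bar\pi=\pi$ and then $\bar\pi=\pi'$, gives

$$\sum_k\mathbb E|\eta_k-\eta_k^\star|^2\le C\,\mathcal E_g(\pi'), \tag{12}$$

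$$\mathcal E_g(\pi')\le C\sum_k\mathbb E|\pi_k'(x_k^\star)-\pi_k(x_k^\star)|^2\quad\text{if }\pi'\text{ is regular}. \tag{13}$$

The next lemma shows that an error in the Jacobian matters only in proportion to the costate.

**Lemma 2** (Costate-weighted sensitivity). *Consider two models $(g,\mu)$ and $(\hat g,\hat\mu)$. With $\eta=(x,\pi_k(x))$, let*

$$\Delta_k(x)=|\hat g_k-g_k|(\eta)+|\Lambda_k(\eta)|\,|D\hat g_k-Dg_k|(\eta)+\Big|\int\nabla\hat V_{k+1}(f_k(\eta)+w)\,d(\hat\mu_{k+1}-\mu_{k+1})\Big|.$$

*If $x^\star$ follows the optimal closed loop of the first model, then*

$$|\hat\pi_k-\pi_k|(x)+|\nabla\hat V_k-\nabla V_k|(x)\le C\sum_{j=k}^{N-1}\bar\gamma^{j-k}\,\mathbb E[\Delta_j(x_j^\star)\mid x_k^\star=x].$$

*Proof.* Let $Y=\int|\nabla\hat V_{k+1}-\nabla V_{k+1}|(f_k(\eta)+w)\,d\mu_{k+1}$. Since $\nabla\hat V_{k+1}$ is $C$-Lipschitz, $|\hat\Lambda_k-\Lambda_k|(\eta)\le Y+C\Delta_k$. By (9),

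$$\nabla\hat Q_k-\nabla Q_k=D\hat f_k^\top(\hat\Lambda_k-\Lambda_k)+(D\hat g_k-Dg_k)^\top\Lambda_k. \tag{14}$$

As $\nabla_uQ_k(\eta)=0$, strong convexity gives $|\hat\pi_k-\pi_k|(x)\le C(Y+\Delta_k)$. Moreover, $|D_x\hat f_k|\le\gamma+C\delta$, and $\nabla_x\hat Q_k$ is $C\delta$-Lipschitz in $u$. Therefore

$$|\nabla\hat V_k-\nabla V_k|(x)\le(\gamma+C\delta)Y+C\Delta_k\le\bar\gamma Y+C\Delta_k .$$

Iterate this inequality, using $\hat V_N=V_N$. □

**Lemma 3** (Costates and optimal cost). *For the true plant, let $\bar\Lambda_k=\operatorname{ess\,sup}|\Lambda_k(\eta_k^\star)|$. Then $\bar\Lambda_k\le C$ and $\sum_k\bar\Lambda_k^2\le CJ_g^\star$.*

*Proof.* The first bound follows from Lemma 1. Let $v_k^2=\mathbb E|\nabla V_k(x_k^\star)|^2$ and $v_{N+1}=0$. We have $|\nabla c_k|^2\le Cc_k$ and $\Lambda_k(\eta_k^\star)=\mathbb E[\nabla V_{k+1}(x_{k+1}^\star)\mid x_k^\star]$. Thus (9) gives $v_k\le C(\mathbb Ec_k)^{1/2}+\bar\gamma v_{k+1}$, and hence $\sum_kv_k^2\le CJ_g^\star$. The support of $\eta_k^\star$ has diameter at most $C\sigma$, so $\bar\Lambda_k\le v_{k+1}+C\sigma$. Conclude by (7). □

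## III. A Data-Driven Iterative Method

Algorithm 1 keeps the outer loop of [3]: it runs the current policy, perturbs it, and recomputes the Q-factors backwards. Its regression step differs, since it fits the dynamics on small cells along the graph of the current policy. It does not know $J_g^\star$ or the noise laws.

The constants $M,M'\ge2$ are fixed in Lemmas 4 and 5. Then $h_0$ and $\sigma_0$ are taken small enough that all cells and all perturbed trajectories lie in $\mathcal T$.

---

**Algorithm 1** Iterative tracking with local polynomial fits

**Input:** nominal model, class $\mathcal G$, noise bound $\sigma$, budget $S$

**Output:** a feedback policy

Set $\bar\pi=0$. For $t=1,2,\dots$, perform the following steps for all $k$.

1. Let $h=h_t=2^{-t}h_0$, $\bar h=h+\sigma$ and $s=\big\lceil(\bar h/h)^n\big(\sigma^2h^{-2\beta}+M'\log(1/h)\big)\big\rceil$. If fewer than $2s+1$ experiments remain, **return** $\bar\pi$.
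2. Run $\bar\pi$ once, obtaining states $\bar x_k$. Let $Z_k$ be a maximal $h/2$-separated subset of $\{|x-\bar x_k|\le C_1\sigma\}$. For $z\in Z_k$, let the cell $U_z$ be the ball of radius $h$ about $(z,\bar\pi_k(z))$.
3. Run $s$ experiments with $x_0=w_0+d_{-1}$ and $u_k=\bar\pi_k(x_k)+d_k$. The $d_k$ are independent. Each is uniform on the centered ball of radius $M\bar h$ or $2h$, with probability $1/2$ each.
4. On each cell, fit the values $x_{k+1}-f_k^\circ(\eta_k)$ with $\eta_k\in U_z$ by least squares, over the polynomials of degree less than $\beta$ that are bounded by $1$ on $U_z$. Call the fit $\hat g_{k,z}$.
5. Let $\hat g_k$ minimize $\sum_{z\in Z_k}\sup_{U_z}|\hat g_k-\hat g_{k,z}|^2$ subject to (5).
6. Run $\bar\pi$ in $s$ further experiments. Project the residuals $x_{k+1}-(f_k^\circ+\hat g_k)(\eta_k)$ onto $\{|w|\le\sigma\}$, and let $\hat\mu_{k+1}$ be their empirical law.
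7. Replace $\bar\pi$ by the optimal policy of the model $(\hat g,\hat\mu)$, given by (8).

---

The minimizations are over compact sets, and the minimizers are chosen measurably. By Lemma 1, every policy produced is regular. The next two lemmas concern one iteration, conditionally on $\bar\pi$ and $\bar x$.

**Lemma 4** (Excitation). *For a suitable constant $M$, the law of $\eta_k$ in Step 3 dominates $c\,\bar h^{-n}h^{-m}$ times Lebesgue measure on every cell.*

*Proof.* Fix a window length $\ell\ge L$, and let $d$ stack the $d_j$ with $\max(-1,k-\ell)\le j<k$. Condition on the noise and on the earlier perturbations. The closed-loop map is $F_jx_j+B_jd_j$ plus a $C\delta$-Lipschitz remainder. By (4), (10) and Assumption 1(c), we can therefore write $x_k=\mathcal Cd+\Psi(d)$, where

$$cI\preceq\mathcal C\mathcal C^\top\preceq CI,\qquad \mathrm{Lip}\,\Psi\le C\delta,\qquad|\Psi(0)-\bar x_k|\le C_1\sigma+C\bar\gamma^\ell M\bar h .$$

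The constants do not depend on $\ell$ or $M$.

Split $d=d'+d''$ along the row space and the kernel of $\mathcal C$. Let $|d''|\le M\bar h/2$ and $|y-\bar x_k|\le(C_1+1)\bar h$. For large constants $\ell,M$ and small $\delta$, the map

$$d'\mapsto\mathcal C^\top(\mathcal C\mathcal C^\top)^{-1}\big(y-\Psi(d'+d'')\big)$$

is a contraction of the ball $|d'|\le M\bar h/2$ into itself. Hence every such $y$ is reached.

Since $d'\mapsto x_k$ is $C$-Lipschitz, a Borel set $E$ of such points has a preimage of $n$-dimensional volume at least $c\,\mathrm{vol}(E)$. The density of $d$ is at least $c\,\bar h^{-\dim d}$ on $|d|\le M\bar h$. Integrating over $d''$ gives $\mathbb P(x_k\in E)\ge c\,\bar h^{-n}\mathrm{vol}(E)$.

Finally, every point of a cell satisfies $|x-\bar x_k|\le(C_1+1)\bar h$ and $|u-\bar\pi_k(x)|\le2h$. The perturbation $d_k$ is independent of $x_k$ and has density at least $ch^{-m}$ on $|d_k|\le2h$. □

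**Lemma 5** (Estimation along the current policy). *Let $\zeta_k=\hat g_k-g_k$, and let $\eta'$ be a fresh trajectory of $\bar\pi$. For a suitable constant $M'$,*

$$\mathbb E\big[|\zeta_k(\eta_k')|^2+h^2|D\zeta_k(\eta_k')|^2\big]\lesssim h^{2\beta}.$$

*Proof.* Let $p=(h/\bar h)^n$. Take an orthonormal basis of the polynomials of degree less than $\beta$ on the unit ball, and transport it to $U_z$ by translation and dilation of the argument. Let $\Gamma_z$ be its unnormalized Gram matrix over the $s_z$ samples in $U_z$. Lemma 4 gives $\mathbb E\Gamma_z\succeq csp\,I$.

We use the matrix Chernoff bound [14]. If a sum of independent positive semidefinite $j\times j$ matrices, each of norm at most $R$, has mean $\succeq aI$, then its least eigenvalue is below $a/2$ with probability at most $je^{-a/(8R)}$. Since $sp\ge M'\log(1/h)$, for large $M'$ we have $\Gamma_z\succeq csp\,I$, with a smaller $c$, outside an event of probability $Ch^{2\beta}$. On that exceptional event we use $|\hat g_{k,z}-g_k|\le2$.

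Let $T_z$ be the Taylor polynomial of $g_k$, of degree $\lceil\beta\rceil-1$, at the center of $U_z$. Its error on $U_z$ is $\lesssim h^\beta$, so it is feasible in Step 4 for small $h_0$. Let $\Pi$ be the orthogonal projection onto the sampled polynomials, and let $y$ be the vector of responses. Comparing the residuals of $\hat g_{k,z}$ and $T_z$ gives

$$\sum_{i:\,\eta_k^{(i)}\in U_z}|\hat g_{k,z}-T_z|^2(\eta_k^{(i)})\le4|\Pi(y-T_z)|^2 .$$

The disturbances $w_{k+1}^{(i)}$ are centered and independent of the points $\eta_k^{(i)}$. Given these points, the right side therefore has mean $\lesssim s_zh^{2\beta}+\sigma^2$. It follows that

$$\mathbb E\sup_{U_z}|\hat g_{k,z}-g_k|^2\lesssim h^{2\beta}+\frac{h^{2\beta}\,\mathbb Es_z+\sigma^2}{sp}.$$

Now $|Z_k|\le C/p$, $\sum_zs_z\le Cs$ and $\sigma^2\le sp\,h^{2\beta}$. Summing over $z$, and using that $g_k$ is feasible in Step 5, we obtain

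$$\sum_z\mathbb E\sup_{U_z}|\zeta_k|^2\lesssim h^{2\beta}/p .$$

Taylor expansion of $\zeta_k$ and equivalence of norms on polynomials give $h\sup_{U_z}|D\zeta_k|\lesssim\sup_{U_z}|\zeta_k|+h^\beta$.

There is always a $z\in Z_k$ with $|x_k'-z|\le h/2$, and then $\eta_k'\in U_z$. For each $z$, this event has probability at most $\min\{1,C(h/\sigma)^n\}\le Cp$ and is independent of $\zeta_k$. Summing over $z$ proves the claim. □

Define the decreasing function $\mathcal S(h)=\sigma^2h^{-2\beta}\max\{1,\sigma/h\}^n$, and let $h_S$ solve $\mathcal S(h_S)=S$. Explicitly,

$$h_S=\max\big\{(\sigma^2/S)^{1/(2\beta)},\ (\sigma^{n+2}/S)^{1/(2\beta+n)}\big\},$$

so that $\mathcal R(S,J)\asymp N\sigma^2/S+Jh_S^{2\beta-2}$.

**Theorem 1** (Excess cost of Algorithm 1). *Let Assumptions 1 and 2 hold, with $\delta\le\delta_0$ and $\sigma\le\sigma_0$. If $S\ge C\log^2(1/\sigma)$, then for every $g\in\mathcal G$ the output $\hat\pi$ of Algorithm 1 satisfies*

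$$\mathbb E\,\mathcal E_g(\hat\pi)\lesssim\mathcal R(S,J_g^\star).$$

*Proof.* Consider one iteration, conditionally on $\bar\pi$, and call its result $\hat\pi$. Let $\tilde\mu$ consist of the empirical laws of the true disturbances in Step 6. Let $\tilde\pi$ and $\tilde V$ belong to the model $(\hat g,\tilde\mu)$. Let $\eta^\star$ and $\eta'$ be trajectories of the true plant under $\pi$ and $\bar\pi$, driven by the same fresh noise.

First apply Lemma 2 to the true model and $(\hat g,\tilde\mu)$. By (5) and Lemma 3, the first two terms of $\Delta_k(x_k^\star)$ add up to at most

$$|\zeta_k(\eta_k')|+\bar\Lambda_k|D\zeta_k(\eta_k')|+C\delta|\eta_k'-\eta_k^\star| .$$

The function $\tilde V_{k+1}$ depends only on $\hat g$ and on $\tilde\mu_j$ with $j>k+1$, so it is independent of $\tilde\mu_{k+1}$. Given $\tilde V_{k+1}$ and $x_k^\star$, the third term is thus the error of an average of $s$ independent vectors, each ranging in a set of diameter $C\sigma$. Its second moment is at most $C\sigma^2/s\le Ch^{2\beta}$.

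Young's inequality, Lemmas 3 and 5, and (12) now give

$$\sum_k\mathbb E|\tilde\pi_k-\pi_k|^2(x_k^\star)\le C'\big(Nh^{2\beta}+J_g^\star h^{2\beta-2}\big)+C\delta^2\mathcal E_g(\bar\pi),$$

where $C'\lesssim1$.

Next apply Lemma 2 to $(\hat g,\tilde\mu)$ and $(\hat g,\hat\mu)$. The projection in Step 6 does not increase the distance to the true disturbance. Hence $\Delta_k\le Cs^{-1}\sum_i|\zeta_k(\eta_k^{(i)})|$ uniformly in $x$, where the sum runs over the experiments of Step 6. By Lemma 5, $\sum_k\mathbb E\sup|\hat\pi_k-\tilde\pi_k|^2\lesssim Nh^{2\beta}$.

Let $E_t$ be the expected excess cost after iteration $t$. By (13), with a larger $C'$,

$$E_t\le C'\big(Nh_t^{2\beta}+J_g^\star h_t^{2\beta-2}\big)+C\delta^2E_{t-1},\qquad E_0\le CN .$$

Choose $\delta_0$ so that $C\delta^2\le2^{-2\beta-1}$. Induction gives

$$E_t\lesssim Nh_t^{2\beta}+J_g^\star h_t^{2\beta-2}\quad\text{for all }t\ge0. \tag{15}$$

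It remains to count experiments. At most $C\log(1/\sigma)$ iterations have $h\ge\sigma$, and each uses at most $C\mathcal S(h)+C\log(1/\sigma)$ experiments. If $h<\sigma$, then $\log(1/h)\le h^{-2}\le\sigma^2h^{-2\beta}$, so the iteration uses at most $C\mathcal S(h)$. The first $t$ iterations therefore use at most $C\mathcal S(h_t)+C\log^2(1/\sigma)$.

If $t\ge0$ is the last completed iteration, the hypothesis on $S$ implies $\mathcal S(h_{t+1})\ge cS$, and hence $h_t\le Ch_S$. If $h_S\ge\sigma$, then $Nh_S^{2\beta}=N\sigma^2/S$. Otherwise $Nh_S^{2\beta}\le CJ_g^\star h_S^{2\beta-2}$ by (7). Substitution in (15) completes the proof. □

For $\beta>2$, the nominal model can be replaced by an initial guess of the trajectory and a stabilizing gain. The following statement uses the original coordinates.

**Proposition 1** (Start without a model). *Let $\beta>2$ and $0<\delta\le\delta_0$. There are positive constants $r,H,\varepsilon_0,S_0$, depending only on $(n,m,\beta,L,\delta)$, with the following property. Suppose that $|w_k|\le\varepsilon_0$, and that one knows $\xi_0^\circ$ and a guess $(\bar\xi_k,\bar\nu_k,\bar K_k)$, with $|\bar K_k|\le L$, such that:*

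*(i) $f$ has a noise-free trajectory from $\xi_0^\circ$, within $\varepsilon_0$ of the guess, along which its second-order Taylor polynomials form a nominal model satisfying Assumption 1, and item (c) also holds with $\bar K_k$ in place of $K_k$;*

*(ii) $\|f_k-\bar\xi_{k+1}\|_{C^\beta}\le L$ on the unit ball about $(\bar\xi_k,\bar\nu_k)$.*

*Then $S_0$ experiments yield a nominal model that satisfies Assumption 1 and for which $f-f^\circ\in\mathcal G$.*

*Proof.* Use the inputs $\nu_k=\bar\nu_k+\bar K_k(\xi_k-\bar\xi_k)+d_k$ and an initial perturbation $d_{-1}$. In coordinates built from $\bar K$ around the trajectory in (i), the contraction (10) holds in a tube of constant radius. The error in the guess acts as an input disturbance of size $C\varepsilon_0$.

First ignore this disturbance and the noise. The fixed-point argument of Lemma 4 gives a constant $R>0$ with the following property. Every point of the ball $\mathcal B_k$ of radius $R$ about the $k$th state-input pair is reached by perturbations of size $CR$ at times $\max(-1,k-L),\dots,k$.

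Take finite $\varepsilon_0$-nets, containing zero, of the possible perturbation values. Choose $\ell>L+1$ with $\bar\gamma^{\ell-L-1}\le\varepsilon_0$. Run all combinations of an initial perturbation and an $\ell$-periodic input perturbation with values in these nets. Their number does not depend on $N$. By (10), every point of every $\mathcal B_k$ is within $C\varepsilon_0$ of a pair recorded at time $k$.

Choose any $f'$ that satisfies (i) and (ii) and fits all recorded transitions within $\varepsilon_0$. The true plant is one such choice. Then $|f_k-f_k'|\le C\varepsilon_0$ on $\mathcal B_k$. Bounded sets of $C^\beta$ are relatively compact in $C^2$, so $\|f_k-f_k'\|_{C^2(\mathcal B_k)}$ tends to zero with $\varepsilon_0$, uniformly.

Let $f^\circ$ consist of the Taylor polynomials of $f'$ in (i). On its tube, $f_k'-f_k^\circ$ vanishes to first order at the center and has second derivatives bounded by $Cr^{\min(\beta-2,1)}$. Fix $r$ so small that this difference obeys the last three bounds of (5) with $\delta/2$, and that the tube has diameter at most $R/2$ in the original coordinates. For small $\varepsilon_0$, the tube lies in $\mathcal B_k$ and $f_k-f_k'$ obeys the same bounds. The bound $H$ follows from (ii). □

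## IV. Lower Bound and Sample Complexity

In this section the learner may know the noise laws. It may also replace its experiments by $S$ noisy evaluations of each $f_k$, at adaptively chosen points of $\mathcal T$.

The next lemma is a version of Assouad's method in which the sign to be guessed depends on the state reached by the learned policy. Let $Z$ be a finite set, and let $z(\cdot)$ be a measurable map from $\{|x|\le r\}$ to $Z$. Consider plants $g^\theta\in\mathcal G$ of the form

$$g_k^\theta=\sum_{z\in Z}\theta_{k,z}\psi_{k,z},\qquad\theta_{k,z}\in\{-1,1\},$$

with optimal policies $\pi^\theta$. Draw $\theta$ uniformly, let the learner collect its data, and let $\eta$ be a fresh trajectory of the policy $\hat\pi$ that it returns. For each $k$, let $\theta'$ be $\theta$ with the sign of index $(k,z(x_k))$ reversed. Define

$$\varsigma_k=|\pi_k^{\theta}(x_k)-\pi_k^{\theta'}(x_k)|,\qquad\bar{\mathcal E}=\mathbb E\,\mathcal E_{g^\theta}(\hat\pi).$$

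**Lemma 6** (Undetected signs). *Suppose that $\sum_z|\psi_{k,z}|^2\le\bar\psi^2$ on $\mathcal T$, and that $\mathbb P(z(y+w_k)=z)\le p$ for all $k$, $z$ and $|y|\le r-\sigma$. Then there are events $\Omega_k$ such that*

$$\mathbb P(\Omega_k^c)\le CpS\bar\psi^2/\sigma^2,\qquad\bar{\mathcal E}\ge c\sum_k\mathbb E[\mathbf 1_{\Omega_k}\varsigma_k^2].$$

*Proof.* Let $\mathcal L_{k,z}$ be the likelihood of the data with the sign $(k,z)$ reversed, divided by their likelihood under $\theta$. Then

$$\mathcal L_{k,z}=\prod_{i=1}^S(1-t_i)^2,\qquad t_i=1-\sqrt{q_{k+1}(w_{k+1}^{(i)}+v_i)\big/q_{k+1}(w_{k+1}^{(i)})},$$

where $v_i=2\theta_{k,z}\psi_{k,z}(\eta_k^{(i)})$. Let $m_i$ be the integral in (6) for $q_{k+1}$ and $v_i$. Given $\theta$ and the past, $t_i$ has mean $m_i/2$ and second moment at most $m_i$.

If $\sum t_i^2\le1/16$ and $\sum t_i\le1/4$, then $\log\mathcal L_{k,z}\ge-2\sum(t_i+t_i^2)>-\log2$. Apply Markov's inequality to $\sum t_i^2$ and $\sum m_i$, and Chebyshev's inequality to the martingale $\sum(t_i-m_i/2)$. This gives

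$$\mathbb P(\mathcal L_{k,z}<1/2)\le84\,\mathbb E\sum_im_i .$$

By (6), the expected number of indices $z$ with $\mathcal L_{k,z}<1/2$ is at most $CS\bar\psi^2/\sigma^2$. In the fresh trajectory, $w_k$ is independent of this set of indices and of $x_k-w_k$, jointly. Hence $\Omega_k=\{\mathcal L_{k,z(x_k)}\ge1/2\}$ has the stated probability.

Given the data and $\theta$, the law of the fresh pair $\eta_k$ does not depend on the signs of stage $k$. Reversing a sign preserves the uniform prior. A change of measure for each $z$ therefore yields

$$\mathbb E\big[\mathcal L_{k,z(x_k)}|u_k-\pi_k^{\theta'}(x_k)|^2\big]\le\mathbb E|u_k-\pi_k^\theta(x_k)|^2 .$$

Since $|u_k-\pi_k^\theta(x_k)|^2+|u_k-\pi_k^{\theta'}(x_k)|^2\ge\varsigma_k^2/2$, we get $\mathbb E|u_k-\pi_k^\theta(x_k)|^2\ge\mathbb E[\mathbf 1_{\Omega_k}\varsigma_k^2]/8$. Conclude by (11). □

Let $\mathcal G_\sigma=\{g\in\mathcal G:|g_k|\le\sigma\text{ on }\mathcal T\text{ for all }k\}$. Recall that $J_0^\star$ is the optimal cost of the nominal model driven by the noise.

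**Theorem 2** (Lower bound for all methods). *Let Assumptions 1 and 2 hold, with $\delta\le\delta_0$ and $\sigma\le\sigma_0$. For every $S\ge1$ and every learner, there is $g\in\mathcal G_\sigma$ such that*

$$\mathbb E\,\mathcal E_g(\hat\pi)\gtrsim\mathcal R(S,J_0^\star).$$

*Moreover, $J_g^\star\le CJ_0^\star$ for all $g\in\mathcal G_\sigma$.*

*Proof. Step 1: the optimal cost.* Let $\pi^0$ be the optimal policy for $g=0$, and let $\Lambda_k^0(x)$ be the corresponding mean costate at $(x,\pi_k^0(x))$. In the noise-free nominal model, backward induction in (9) gives $\pi_k(0)=0$ and $\nabla V_k(0)=\lambda_k$. Comparing the two models by Lemma 2, with $\Delta_k\le C\sigma$, gives

$$|\pi_k^0(0)|\le C\sigma,\qquad|\lambda_{k+1}|\le|\Lambda_k^0(x)|+C\sigma+C|x|. \tag{16}$$

Put $J^\circ=\sum_{k=0}^{N-1}(|\lambda_{k+1}|^2+\sigma^2)$. By (10) and (16), the trajectories of $\pi^0$ for $g=0$ satisfy $|x_k|\le C\sigma$. Thus (16), Lemma 3 and (7) give $J^\circ\le CJ_0^\star$.

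Conversely, the lower bounds on the weights give $c_k(0)\le C|\nabla c_k(0)|^2$ and $c_0(0)\le C|\nabla_uc_0(0)|^2$. Stationarity then implies $\sum_kc_k(0)\le CJ^\circ$. For $g\in\mathcal G_\sigma$, the policy $u=0$ keeps $|x_k|\le C\sigma$, so $J_g^\star\le CJ^\circ$. This proves the last assertion and shows that $J_0^\star\asymp J^\circ$.

*Step 2: the effect of one sign.* The plants $\theta$ and $\theta'$ have the same $V_{k+1}$. Evaluate (14) at $(x_k,\pi_k^\theta(x_k))$, and write $\psi=\psi_{k,z(x_k)}$. By Lemma 1, $\nabla_uQ_k^{\theta'}$ is $C$-Lipschitz and $\nabla V_{k+1}-P_{k+1}x$ is $C\delta$-Lipschitz. Therefore

$$C\varsigma_k\ge\big|D_u\psi^\top\Lambda_k^\theta+B_k^\top P_{k+1}\psi\big|-C\delta|\psi|. \tag{17}$$

In the next steps, $a>0$ is a small constant that may depend on $(H,\delta,r)$.

*Step 3: the LQ term.* Let $Z$ be a singleton and $\psi_k=a\sigma S^{-1/2}v_k$. By Assumption 1(d), the unit vector $v_k$ can be chosen so that $|B_k^\top P_{k+1}v_k|\ge c$. These plants belong to $\mathcal G_\sigma$. Lemma 6 gives $\mathbb P(\Omega_k)\ge1-Ca^2\ge1/2$, and (17) gives $\varsigma_k\ge ca\sigma S^{-1/2}$. Hence $\bar{\mathcal E}\gtrsim N\sigma^2/S$.

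*Step 4: perturbations of the input gain.* Let $h=h_S$, so that $h^\beta\le\sigma\le1$. Let $Z$ be a maximal $h$-separated subset of $\{|x|\le r\}$, and let $z(x)$ be a point of $Z$ nearest to $x$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Define

$$\psi_{k,z}(x,u)=ah^\beta\,\chi\Big(\frac{x-z}{h}\Big)\sin\Big(\frac{(u-\pi_k^0(z))_1}{h}\Big)v_{k,z}.$$

Here $(\cdot)_1$ is the first component, and $v_{k,z}$ is a unit vector with $v_{k,z}^\top\Lambda_k^0(z)=|\Lambda_k^0(z)|$.

The supports have bounded overlap, so the derivatives of $g_k^\theta$ of order $j\le\lceil\beta\rceil$ are bounded by $Cah^{\beta-j}$. Thus $\|g_k^\theta\|_{C^\beta}\le Ca$, and $g^\theta\in\mathcal G_\sigma$ for small $a$. Lemma 6 applies with $\bar\psi=Cah^\beta$ and $p=C\min\{1,h/\sigma\}^n$. Since $\mathcal S(h)=S$, it gives $\mathbb P(\Omega_k^c)\le Ca^2\le1/4$.

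By Lemma 2, the policies and mean costates of $g^\theta$ and of $g=0$ differ by at most $Cah^{\beta-1}\le h/2$. At $(x_k,\pi_k^\theta(x_k))$ and $z=z(x_k)$, we therefore have $\chi=1$, the argument of the sine lies in $[-1,1]$, and $v_{k,z}^\top\Lambda_k^\theta\ge|\Lambda_k^0(x_k)|-Ch$. By (17), $\varsigma_k\ge cah^{\beta-1}(|\Lambda_k^0(x_k)|-Ch)$. Hence

$$\bar{\mathcal E}\ge ca^2h^{2\beta-2}(\Upsilon-CNh^2),\qquad\Upsilon:=\sum_k\mathbb E\big[\mathbf 1_{\Omega_k}|\Lambda_k^0(x_k)|^2\big]. \tag{18}$$

*Step 5: the learner cannot avoid large costates.* By Lemma 1, $\Lambda_k^0(x)-P_{k+1}F_kx$ is $C\delta$-Lipschitz. By Assumption 1(d), there is thus a direction along which $|\Lambda_k^0(x)-\Lambda_k^0(x')|\ge c|x-x'|$. The set $\{|\Lambda_k^0|\le\tau\sigma\}$ meets every line in that direction in a set of diameter at most $C\tau\sigma$.

The bounds on the density and support of $w_k$ now give $\mathbb P(|\Lambda_k^0(x_k)|\le\tau\sigma)\le C\tau$. Choosing $C\tau=1/4$ yields $\Upsilon\ge cN\sigma^2$.

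By (16) and Step 4, $|\pi_k^\theta(0)|\le C(\sigma+h)$. By (10), the optimal trajectories of $g^\theta$ then stay within $C(\sigma+h)$ of the origin. Thus (12) gives

$$\sum_k\mathbb E|x_k|^2\le CN(\sigma^2+h^2)+C\bar{\mathcal E}.$$

Square the second inequality in (16) at $x=x_k$, multiply by $\mathbf 1_{\Omega_k}$, take expectations and sum. Since $\mathbb P(\Omega_k)\ge3/4$ and $N\sigma^2\le C\Upsilon$, we obtain $J^\circ\le C(\Upsilon+Nh^2+\bar{\mathcal E})$. Together with (18) and $h\le1$, this gives

$$\bar{\mathcal E}\gtrsim h^{2\beta-2}(J^\circ-C_2Nh^2).$$

If $J^\circ\ge2C_2Nh^2$, then $\bar{\mathcal E}\gtrsim J^\circ h^{2\beta-2}$. Otherwise $\sigma\le Ch$, so $J^\circ h^{2\beta-2}\le CNh^{2\beta}\le CN\sigma^2/S$, and Step 3 already covers this term. In either case, one of the two families has average excess cost $\gtrsim\mathcal R(S,J_0^\star)$. □

Combining the two theorems gives the sample complexity.

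**Corollary 1** (Minimax rate and number of experiments). *Under the hypotheses of Theorem 1,*

$$\inf_{\rm learners}\ \sup_{g\in\mathcal G_\sigma}\mathbb E\,\mathcal E_g(\hat\pi)\asymp\mathcal R(S,J_0^\star).$$

*For $\varepsilon\in(0,1]$, let $S(\varepsilon)$ be the least $S\ge1$ for which the left side is at most $\varepsilon J_0^\star$. Then $T(\varepsilon)\lesssim S(\varepsilon)\lesssim T(\varepsilon)+\log^2(1/\sigma)$, where*

$$T(\varepsilon)=\frac{N\sigma^2}{J_0^\star}\,\varepsilon^{-1}+\sigma^2\varepsilon^{-\frac{\beta}{\beta-1}}+\sigma^{n+2}\varepsilon^{-\frac{2\beta+n}{2\beta-2}}. \tag{19}$$

*Proof.* The first claim follows from Theorems 1 and 2, since $J_g^\star\le CJ_0^\star$ on $\mathcal G_\sigma$. For the second, compare each term of (1) with $\varepsilon J_0^\star$ and solve for $S$. □

*Remark 1* (Infeasible references). Let $\varepsilon\ge\sigma^{2\beta-2}$. If the nominal trajectory coincides with the references, then all $\lambda_k$ vanish and $J_0^\star\asymp N\sigma^2$. In that case $T(\varepsilon)\asymp1/\varepsilon$, as for a linear plant. If instead $J_0^\star\asymp N$, then $T(\varepsilon)\asymp\sigma^2\varepsilon^{-\beta/(\beta-1)}$. Infeasibility thus changes the exponent, because a large costate makes the optimal input sensitive to the Jacobian of the plant. △

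*Remark 2* (Horizon and dimension). By (7), the count (19) is bounded uniformly in $N$. The independence of the horizon found in [3] therefore survives nonlinearity and noise. The third term exceeds the second exactly when $\varepsilon<\sigma^{2\beta-2}$. From that accuracy on, the dynamics must be resolved within the region over which the noise spreads the state. The input dimension enters no exponent. △

## V. Example

Consider the unstable nominal model $f_k^\circ(\xi,\nu)=2\xi+\nu$, with $W_k=R_k=1$, $\nu_k^\diamond=0$ and $\xi_k^\diamond=\xi_0^\circ=\rho\in[\sigma,1]$. The references violate the nominal dynamics by $\rho$ at every step.

In the original coordinates, $p_k=P_k/2$ satisfies $p_N=1$ and $p_k=1+4p_{k+1}/(1+p_{k+1})$ for $1\le k<N$. Hence $F_k=2/(1+p_{k+1})$ lies in $[1/3,1]$, and is at most $1/2$ for $k<N-1$. The affine terms of the LQ solution obey stable recursions driven by $\rho$, so $|\lambda_k|\le C\rho$. Assumption 1 therefore holds uniformly in $N$ and $\rho$. Since $\xi_{k+1}-\rho=2(\xi_k-\rho)+\nu_k+\rho+w_{k+1}$, every policy has cost at least $cN\rho^2$. Thus $J_0^\star\asymp N\rho^2$.

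Let the unknown nonlinearity have $\beta=2$. For small $\sigma$ and $S\ge C\log^2(1/\sigma)$, Corollary 1 gives three regimes.

| Number of experiments | Order of the minimax excess cost per step |
|---|---|
| $S\le\sigma^2/\rho^4$ | $\sigma^2/S$ |
| $\sigma^2/\rho^4\le S\le\sigma^{-2}$ | $\rho^2\sigma/\sqrt S$ |
| $S\ge\sigma^{-2}$ | $\rho^2(\sigma^3/S)^{2/5}$ |

## VI. Conclusions

We have determined the minimax excess cost of data-driven tracking near a nondegenerate optimal trajectory, for Hölder smooth dynamics, small bounded process noise and exact state measurements. The rate shows when a nonlinear problem is as easy to learn as an LQ problem, what an infeasible reference costs, and at which accuracy the state dimension enters the exponent. An iteration based on perturbed experiments attains it, and free access to the state at every time does not improve its order.

The results are local and count experiments only. We have not bounded the running time of Algorithm 1 or optimized the dependence of the constants on $n$ and $m$. Measurement noise and unbounded disturbances are not covered.
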